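# Property-Directed Reachability with Minimal Lemmas Cannot Polynomially Simulate CNF Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Property-directed reachability (IC3/PDR) proves safety by learning clauses, and it shortens each clause until no literal can be dropped. Its behavior depends on many choices, and slow runs are often blamed on poor ones. This paper asks whether good choices always exist when the system has a short CNF invariant.

They do not. We construct systems with $n$ variables and description size $O(n)$ that have a three-clause invariant, reachability diameter one, and four backward reachable states. On these systems, every algorithm that learns only minimal clauses over the state variables needs $2^{\Omega(\sqrt{n\log n})}$ lemmas, whichever counterexamples, literal orders and restarts it uses. PDR also needs $2^{\Omega(\sqrt{n\log n})}$ frames, although its idealization $\Lambda$-PDR finds an invariant in its first frame. A second family, with a five-literal invariant, forces $2^{n-6}$ lemmas even without minimization, provided that each lemma blocks a backward reachable state still present in its frame. Finally, if each lemma must retain the literals last learned from the same counterexample, every execution of PDR makes $O(n^2|C|^2)$ SAT calls, where $C$ is the set of counterexamples it meets.

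## 1 Introduction

IC3/PDR [Bradley 2011; Eén et al. 2011] is one of the most successful algorithms for inferring inductive invariants. Its central operation is *generalization*: to exclude a counterexample, it takes the clause that negates it and drops literals until the clause is minimal. Much work on PDR concerns which counterexamples to block and which literals to drop.

Feldman et al. [2022] studied what happens when all these choices are made at once. Their algorithm, $\Lambda$-PDR, learns every lemma that blocks a backward reachable state. They showed that it is an abstract interpretation based on Bshouty's [1995] monotone theory, that it can converge exponentially faster than exact forward reachability, and that PDR overapproximates at least as much. They hoped that this would lead to efficiency results for PDR itself.

Any such result needs a short execution to exist. Suppose that a system has a short CNF invariant in the abstract domain, and that $\Lambda$-PDR converges immediately. *Does PDR have even one short execution?* For SAT solving, the corresponding question has a positive answer: with the right decisions and restarts, clause learning polynomially simulates resolution [Pipatsrisawat and Darwiche 2011]. The earlier lower bounds for PDR that we know of leave the question open. They either use systems with no short CNF invariant, or show that the right choices are hard to find (§7).

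This paper answers the question in the negative, and shows that generalization itself can be the cause. Our results are as follows.

1. There are linear-size systems with a three-clause invariant on which every proof built from minimal lemmas has $2^{\Omega(\sqrt{n\log n})}$ lemmas. The lemmas are clauses over the state variables. Apart from this and minimality, the algorithm is unrestricted. For each fixed $d$, a similar family defeats minimal lemmas justified by $d$-induction (§4).

2. On the three-clause systems, every execution of PDR that minimizes its lemmas uses $2^{\Omega(\sqrt{n\log n})}$ frames. Yet the first frame of $\Lambda$-PDR is an invariant, and PDR *without generalization* makes $O(1)$ SAT calls (§4, §6).

3. If lemmas need not be minimal, but each must block a backward reachable state still present in its frame, there are systems with a five-literal invariant that require $2^{n-6}$ lemmas. Here the frames of $\Lambda$-PDR are single cubes (§5).

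4. The first obstacle disappears if lemmas inherit the literals of earlier lemmas. Every execution is then polynomial in $n$ and the number of distinct counterexamples. Moreover, with a free choice of lemmas, every invariant with $s$ clauses yields a proof with at most $sn$ lemmas that are minimal apart from their inherited literals (§6).

## 2 Overview

### 2.1 PDR and Its Choices

Algorithm 1 is a basic version of PDR. The bracketed parts should be ignored until §2.3. The frames $\mathcal F_1,\mathcal F_2,\ldots$ are sets of clauses, read as conjunctions. A formula $F$ *supports* a clause $c$ if $c$ holds in the initial states and in all successors of states in $F$.

**Algorithm 1** PDR [with inheritance]

```
procedure PDR(Init, δ, Bad)
 1   F_0 ← Init;  N ← 0;  [last[σ] is initially empty for all σ]
 2   while F_i ≠ F_{i+1} as sets, for all 1 ≤ i < N:
 3       N ← N+1;  F_N ← ∅
 4       while there is σ ⊨ F_N ∧ Bad:  block(σ, N)
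 5   return an F_i with F_i = F_{i+1}

procedure block(σ, i)
 6   if σ ⊨ Init: report unsafe and halt
 7   while there is τ ⊨ F_{i-1} with (τ,σ) ⊨ δ:  block(τ, i-1)
 8   c ← ¬σ
 9   for each literal ℓ of ¬σ [that is not in last[σ]]:
10       if F_{i-1} supports c \ {ℓ}:  c ← c \ {ℓ}
11   [last[σ] ← c]
12   add c to F_1, ..., F_i
```

The algorithm chooses counterexamples in lines 4 and 7, and an order of literals in line 9. We want a system on which all these choices are bad.

### 2.2 Lemmas That Rotate

Take two circular shift registers, $x_0x_1$ and $y_0y_1y_2$, which both rotate by one position in each step. The initial states are those in which at least one register is all ones. The only bad state is all zeros. The property is inductive as it stands, since rotation cannot destroy the last one.

PDR does not notice this. It begins with the inductive clause $x_0\lor x_1\lor y_0\lor y_1\lor y_2$ and minimizes it relative to the initial states. Every minimal subclause keeps one variable from each register, say $x_0\lor y_0$.

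From then on there is no choice. A subclause is supported by $x_0\lor y_0$ exactly when it contains $x_1$ and $y_1$, so the next lemma is $x_1\lor y_1$. The sequence of lemmas is

$$x_0\lor y_0,\quad x_1\lor y_1,\quad x_0\lor y_2,\quad x_1\lor y_0,\quad x_0\lor y_1,\quad x_1\lor y_2,\quad x_0\lor y_0 .$$

Each lemma is true in all reachable states, but each relies on its predecessor. Two frames coincide only when the sequence repeats. With registers of lengths $p_1,\ldots,p_r$, this takes $\operatorname{lcm}(p_1,\ldots,p_r)$ steps, although there are only $p_1+\cdots+p_r$ variables.

Stronger variants of PDR can escape from this example in two ways. They may keep the property in every frame, or they may use relative induction to discover that the long clause supports itself. The construction in §4 closes both routes. An alarm bit makes the property useless as a lemma. Splitting the variables into two *banks*, which exchange their contents in each step, makes the proof a mutual induction between two long clauses. Neither clause can then be learned unless a subclause of the other is already known, and the only such subclauses on offer are the short, rotating ones.

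For the first ten primes, the resulting system has 259 variables and requires more than $10^{10}$ lemmas.

### 2.3 Inheritance

In the example, PDR meets the same counterexample repeatedly and discards its previous explanation each time. The bracketed parts of Algorithm 1 prevent this. The lemmas become $x_0\lor y_0$, then $x_0\lor x_1\lor y_0\lor y_1$, and then the full clause, after which the algorithm converges. Generalization is unchanged the first time a counterexample appears, but each counterexample now yields at most $n$ different lemmas.

**Outline.** §3 fixes notation. §4 proves the main lower bound, and §5 proves the bound that does not assume minimality. §6 analyzes inheritance. Related work is discussed in §7.

## 3 Preliminaries

**Systems and invariants.** A state is a valuation of $n$ Boolean variables. We identify a formula with its set of states, and a clause with its set of literals, which never contains a complementary pair. A clause *excludes* the states that falsify it.

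A system is a triple $(\mathit{Init},\delta,\mathit{Bad})$, with $\mathit{Init}$ and $\mathit{Bad}$ nonempty. The set $\mathcal B_k$ consists of the states that reach $\mathit{Bad}$ in at most $k$ steps, and $\mathcal B_\infty=\bigcup_k\mathcal B_k$.

A *$d$-inductive invariant* is a formula that contains all reachable states, contains no bad state, and contains the last state of a path $\sigma_0,\ldots,\sigma_d$ whenever it contains the first $d$. For $d=1$ this is an ordinary inductive invariant.

**$\Lambda$-PDR.** Given $k$, the algorithm of Feldman et al. [2022] sets $\mathcal F^\Lambda_0=\mathit{Init}$. It takes $\mathcal F^\Lambda_{i+1}$ to be the conjunction of all clauses that hold in $\mathcal F^\Lambda_i\cup\delta(\mathcal F^\Lambda_i)$ and exclude some state of $\mathcal B_k$. It stops when two successive frames are equivalent, and increases $k$ if a frame has a successor in $\mathcal B_k$. Its abstract domain is $\mathrm{MSpan}(\mathcal B_k)$, where $\mathrm{MSpan}(B)$ consists of the conjunctions of clauses that each exclude a state of $B$.

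**Minimal lemmas.** A formula $F$ *supports* a clause $c$ *at depth $h\ge1$* if $\mathit{Init}\Rightarrow c$, and $\sigma_h\models c$ for every path $\sigma_0,\ldots,\sigma_h$ whose first $h$ states satisfy $F$. It *inductively supports* $c$ if $F\land c$ supports $c$. The depth is 1 unless stated otherwise, and then inductive support is the usual relative induction. Support implies inductive support, and is preserved when literals are added to $c$.

**Definition 3.1 (Minimal lemma).** A clause $c$ is a *minimal lemma for $F$ at depth $h$* if, at that depth, $F$ inductively supports $c$ and does not support $c\setminus\{\ell\}$ for any $\ell\in c$.

This is a deliberately weak requirement. One pass of literal dropping against a fixed $F$ achieves it, using either of the two tests. Indeed, each remaining literal $\ell$ was tried on some $\tilde c\supseteq c$, and the test failed. Thus $F$ does not support $\tilde c\setminus\{\ell\}$, and so it does not support $c\setminus\{\ell\}$.

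**Executions.** The next definition describes PDR without fixing a schedule.

**Definition 3.2 (PDR execution).** An *execution* starts with $\mathcal F_0=\mathit{Init}$ and with $\mathcal F_1,\mathcal F_2,\ldots$ all empty or all equal to $\{\neg\mathit{Bad}\}$. It applies the following steps in any order.

- *Block at level $i\ge1$.* Choose a clause that is inductively supported by $\mathcal F_{i-1}$ and excludes a state of $\mathcal B_\infty$ that currently satisfies $\mathcal F_i$. Add it to $\mathcal F_1,\ldots,\mathcal F_i$.
- *Push at level $i\ge2$.* Choose a clause of $\mathcal F_{i-1}$ that $\mathcal F_{i-1}$ supports. Add it to $\mathcal F_i$.

The execution is *minimizing* if every Block step adds a minimal lemma for $\mathcal F_{i-1}$. It *proves safety* if some subset of $\mathcal F_1$, which holds all its lemmas, is an inductive invariant. Its *number of frames* is the highest level it uses.

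Runs of Algorithm 1 are executions in this sense: the state $\sigma$ lies in $\mathcal B_\infty$, and it still satisfies $\mathcal F_i$ before line 12, because recursive calls change only lower frames. Without inheritance, these executions are minimizing.

**Landau's function.** Let $g(m)$ be the largest least common multiple of positive integers whose sum is $m$. Landau [1903] proved that $\ln g(m)=(1+o(1))\sqrt{m\ln m}$.

## 4 A Lower Bound via Rotating Lemmas

This section proves the main result. It holds in a model that keeps nothing of PDR except the minimality of lemmas.

**Definition 4.1 (Minimal derivation).** A *minimal derivation of depth $d$* is a sequence of clauses, each of which is a minimal lemma for some *context* at some depth $h\le d$. A context is either $\mathit{Init}$, or a possibly empty conjunction of earlier clauses, with or without $\neg\mathit{Bad}$.

The derivation *proves safety* if some conjunction of its clauses, with or without $\neg\mathit{Bad}$, is a $d$-inductive invariant. Its *size* is its number of distinct clauses.

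The Block steps of a minimizing execution form a minimal derivation of depth 1. Derivations also allow restarts, deletion of lemmas, several lemmas per counterexample, and counterexamples that are not backward reachable, as in Quip [Ivrii and Gurfinkel 2015]. Even clauses suggested by an oracle are allowed, as long as they are minimized before use.

**Theorem 4.2.** *Let $d,m\ge1$ and $n=(d+1)m+1$. There is a system over $n$ variables, given by formulas of size $O(n)$, with one initial state and one bad state, such that:*

1. *every reachable state is reachable in one step, and $|\mathcal B_\infty|=2(d+1)$;*
2. *there is an inductive invariant with $d+2$ clauses, each excluding a state of $\mathcal B_d$;*
3. *for every $k\ge d$, $\Lambda$-PDR converges to the inductive invariant $\mathcal F^\Lambda_1$;*
4. *every minimal derivation of depth $d$ that proves safety has size at least $(1+1/d)\,g(m)$.*

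*For fixed $d$, the last quantity is $2^{\Omega(\sqrt{n\log n})}$.*

The case $d=1$ is the one relevant to PDR.

**Outline.** We define the system and prove parts 1–3 (§4.1). We then show that minimization produces only three kinds of clauses (§4.2). Every proof needs a clause of one particular kind, and a single such clause forces many others (§4.3).

### 4.1 The Register System

Choose $p_1,\ldots,p_r$ with sum $m$ and least common multiple $L=g(m)$, and put $q=d+1$. Register $j$ has variables $v_{j,t}$ for $t\in\mathbb Z_{qp_j}$. Let $V$ be the set of all these variables, and let $\pi$ be the permutation $v_{j,t}\mapsto v_{j,t+1}$. For $a\in\mathbb Z_q$, define the *block* $V_{a,j}$ and the *bank* $V_a$ by

$$V_{a,j}=\{v_{j,t}\mid t\equiv a \pmod q\},\qquad V_a=V_{a,1}\cup\cdots\cup V_{a,r}.$$

Thus $\pi$ maps $V_{a,j}$ onto $V_{a+1,j}$.

There is one more variable, the alarm bit $e$. We write a state as $(u,\varepsilon)$, where $u\subseteq V$ is the set of true register variables and $\varepsilon$ is the value of $e$. Let

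$$R=\{u\subseteq V\mid \text{every bank has a block contained in } u\}.$$

The initial state is $(V,0)$, and the bad state is $(V\setminus V_1,1)$. The transitions are

$$
\begin{aligned}
&\text{shift:} && (u,\varepsilon)\to(\pi(u),0),\\
&\text{reload:} && (u,\varepsilon)\to(w,0)\quad\text{for any } w\in R,\\
&\text{alarm:} && (V\setminus V_0,\varepsilon)\to(V\setminus V_1,1).
\end{aligned}
$$

Each has a formula of size $O(n)$. An alarm step also applies $\pi$ to the registers.

A *transversal* of bank $a$ is a set consisting of one variable from each of $V_{a,1},\ldots,V_{a,r}$. We identify it with the positive clause on these variables. Three properties will be used.

- **(T1)** $u\in R$ if and only if $u$ meets every transversal. Indeed, $u$ misses a transversal of a bank exactly when it contains no block of that bank.
- **(T2)** If $T$ is a transversal of bank $a$, then $\pi(T)$ is a transversal of bank $a+1$. Since $T$ has one variable in each register, $\pi^t(T)=T$ if and only if $qL$ divides $t$.
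- **(T3)** If a state satisfies a transversal $T$, all its successors satisfy $\pi(T)$. This is immediate for shift and alarm, and follows from (T1) for reload.

*Proof of Theorem 4.2, parts 1–3.* The set $R\times\{0\}$ contains the initial state and is closed under shift and reload. No alarm step starts in it. Reload reaches all of it in one step, so it is the set of reachable states.

The $2q$ states $(V\setminus V_a,\varepsilon)$ reach the bad state by shifts followed by an alarm. None of them is the target of a reload, so their predecessors have the same form. They include the bad state, and therefore make up $\mathcal B_\infty$. This proves part 1.

For every bank, $\mathcal B_d$ contains a state in which that bank is all false. For bank 1 it is the bad state. For the other banks $a=0,-1,\ldots,-(d-1)$ it is $(V\setminus V_a,0)$. Hence each clause of

$$I=\neg e\land\bigwedge_{a\in\mathbb Z_q}\ \bigvee_{v\in V_a}v$$

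excludes a state of $\mathcal B_d$. The formula $I$ holds initially and excludes the bad state. It is preserved by shift, holds after every reload, and disables the alarm. This proves part 2.

By (T1), the reachable set is the conjunction of $\neg e$ and all transversals. Each of these clauses excludes a state of $\mathcal B_d$. For $k\ge d$ it follows that $\mathcal F^\Lambda_1$ is exactly the reachable set. So is $\mathcal F^\Lambda_2$, which proves part 3. ∎

### 4.2 What Minimization Can Produce

For a clause $c$, let $c^+$ be the set of variables of $V$ that occur positively in $c$.

**Lemma 4.3.** *Let $c$ be a clause without the literal $\neg e$. Then $(V\setminus c^+,0)$ falsifies $c$. If $c$ holds in all reachable states, then $c^+$ contains a transversal.*

*Proof.* In this state, the variables of $c^+$ and $e$ are false. Every variable that occurs negatively in $c$ lies in $V\setminus c^+$ and is true. So $c$ is false. If $c$ holds in all reachable states, then $V\setminus c^+\notin R$, and (T1) applies. ∎

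**Definition 4.4 (Tame clause).** A clause $c$ is *tame* if at least one of the following holds:

- (i) $c$ contains $\neg e$;
- (ii) $c$ is a transversal;
- (iii) $c^+$ contains transversals of two different banks.

The clause $\neg\mathit{Bad}$ is of kind (i). The initial state satisfies every tame clause.

**Lemma 4.5.** *Let $F$ be $\mathit{Init}$ or a conjunction of tame clauses. Every minimal lemma $c$ for $F$ at a depth $h\le d$ is tame.*

*Proof.* We may assume that $\neg e\notin c$. The initial state satisfies $F\land c$ and has a self-loop. A path can therefore consist of $h$ copies of the initial state followed by any reachable state. By inductive support, $c$ holds in all reachable states. By Lemma 4.3, $c^+$ contains a transversal $T$.

We use minimality through the following observation.

> $(*)$ If $F$ supports a transversal $T'\subseteq c$ at depth $h$, then $c=T'$.

Otherwise $F$ would support $c\setminus\{\ell\}$ for any $\ell\in c\setminus T'$.

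If $F=\mathit{Init}$, then $F$ supports $T$, because $T$ holds in all reachable states. By $(*)$, $c=T$.

Now let $F$ be a conjunction of tame clauses. Consider the path of shifts

$$\sigma_i=\bigl(\pi^{\,i-h}(V\setminus c^+),\,0\bigr),\qquad i=0,\ldots,h.$$

Its last state falsifies $c$. By inductive support, there is a $t$ with $1\le t\le h$ such that $\sigma_{h-t}$ falsifies a clause $f$ that is either $c$ or a conjunct of $F$. Since $e$ is false in $\sigma_{h-t}$, the clause $f$ is not of kind (i). Since the variables of $f^+$ are false in $\sigma_{h-t}$,

$$\pi^t(f^+)\subseteq c^+ .$$

There are three cases.

- *$f=c$.* Then $c^+$ contains both $T$ and $\pi^t(T)$. These belong to different banks, because $0<t<q$. So $c$ is of kind (iii).
- *$f$ is a conjunct of kind (iii).* The map $\pi^t$ takes its two transversals to transversals of two different banks. So $c$ is of kind (iii).
- *$f$ is a conjunct of kind (ii).* On any path whose first $h$ states satisfy $F$, the state with index $h-t$ satisfies $f$. By (T3), the state with index $h$ satisfies $\pi^t(f)$. The initial state also satisfies $\pi^t(f)$. Hence $F$ supports this transversal at depth $h$, and $c=\pi^t(f)$ by $(*)$. ∎

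### 4.3 One Transversal Forces Many

The next lemma does not depend on how the invariant was found.

**Lemma 4.6.** *Let $J$ be a $d$-inductive invariant that implies a transversal $T$. Every CNF for $J$ has at least $qL/d$ distinct clauses without the literal $\neg e$.*

*Proof.* By (T2), the states $\tau_t=(V\setminus\pi^t(T),0)$, for $t\in\mathbb Z_{qL}$, are distinct and form a cycle of shifts. The state $\tau_0$ falsifies $T$, so it lies outside $J$.

If $J$ contained $d$ consecutive states of the cycle, $d$-induction would put the entire cycle in $J$. So each of the $qL$ windows of $d$ consecutive states contains a state outside $J$. Each state belongs to $d$ windows. Hence at least $qL/d$ of the states $\tau_t$ lie outside $J$.

Each such $\tau_t$ falsifies a clause $c$ of the CNF. Then $\neg e\notin c$ and $c^+\subseteq\pi^t(T)$. The clause $c$ holds in all reachable states, so $c^+$ contains a transversal by Lemma 4.3. All transversals have $r$ elements, and thus $c^+=\pi^t(T)$. Different values of $t$ therefore give different clauses. ∎

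*Proof of Theorem 4.2, part 4.* By Lemma 4.5 and induction along the derivation, all its clauses are tame. So the $d$-inductive invariant $J$ that it provides is a conjunction of tame clauses.

The states $(V\setminus V_a,0)$ form a cycle of shifts, and one of them has a transition to the bad state. If all were in $J$, then $d$-induction would put the bad state in $J$. So some $(V\setminus V_a,0)$ falsifies a conjunct $c$ of $J$.

This conjunct is not of kind (i), because $e$ is false in that state. It is not of kind (iii), because $c^+\subseteq V_a$. It is therefore a transversal. By Lemma 4.6, $J$ has at least $qL/d=(1+1/d)\,g(m)$ distinct conjuncts without $\neg e$. None of them is $\neg\mathit{Bad}$, so all occur in the derivation. ∎

The bound also applies to the number of frames.

**Corollary 4.7.** *On the system of Theorem 4.2 with $d=1$, every minimizing execution that proves safety uses at least $g(m)/2=2^{\Omega(\sqrt{n\log n})}$ frames.*

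*Proof.* The execution has at least $2g(m)$ Block steps. Each Block step at level $i$ permanently removes a state of $\mathcal B_\infty$ from $\mathcal F_i$. Since $|\mathcal B_\infty|=4$, there are at most four such steps per level. ∎

Thus even the best minimizing execution has no bound that is polynomial in all of the following together: the size of the system, the size of its shortest invariant, its diameter, its number of backward reachable states, and the number of frames of $\Lambda$-PDR.

**Remark 4.8 (Scope).** Theorem 4.2 also covers the dual model-based interpolation algorithm discussed by Feldman et al. [2022], with any positive forward bound. On our system, its lemmas are minimal lemmas for $\mathit{Init}$.

The theorem does not cover lemmas over auxiliary variables, generalization that gives up before trying every literal, or a test that additionally requires $\mathcal F_{i-1}\Rightarrow c$. Blocking counterexamples to generalization [Hassan et al. 2013] strengthens the context during minimization. It is covered when the final clause is minimal for the final context.

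## 5 A Lower Bound Without Minimality

The first frame of $\Lambda$-PDR in §4 has a short formula but a long CNF. One might hope that PDR can follow $\Lambda$-PDR when the frames have short CNFs and any generalization is permitted. This section shows a second obstacle: a counterexample leaves a frame after yielding one lemma, although the proof may need several lemmas from it.

**Theorem 5.1.** *For every $n\ge6$ there is a system over $n$ variables, given by circuits of size $O(n)$, such that:*

1. *a conjunction of five literals in $\mathrm{MSpan}(\mathcal B_1)$ is an inductive invariant;*
2. *for every $k\ge1$, $\mathcal F^\Lambda_1\equiv\mathcal F^\Lambda_0$ is a cube and an inductive invariant;*
3. *every execution in the sense of Definition 3.2 that proves safety, minimizing or not, learns at least $2^{n-6}$ lemmas.*

*Proof.* The variables are $y_1,y_2,y_3,x,e$ and a set $Z$ of $n-5$ further variables. We write a state as its set of true variables. The initial state is $\emptyset$ and the bad state is $\{e\}$. Put

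$$w_t=\{y_t\}\ \ (t=1,2,3),\qquad b=\{y_1,y_2,y_3\}.$$

Let $\mathit{Even}$ and $\mathit{Odd}$ consist of the states $\{x\}\cup S$ with $S\subseteq Z$ of even and odd size, respectively. The transitions are as follows:

- every state has a self-loop;
- each $w_t$ leads to $w_1,w_2,w_3$ and to every state of $\mathit{Even}$;
- $b$ and every state of $\mathit{Odd}$ lead to the bad state.

Only $\emptyset$ is reachable, and $\mathcal B_\infty=\mathcal B_1=\mathit{Odd}\cup\{b,\{e\}\}$. Every variable is true in some state of $\mathcal B_1$. So $\Lambda$-PDR learns every negative unit clause, and $\mathcal F^\Lambda_1\equiv\mathit{Init}$. The states satisfying $\neg y_1\land\neg y_2\land\neg y_3\land\neg x\land\neg e$ have only self-loops, so this formula is an inductive invariant. This proves parts 1 and 2.

For part 3, observe that a clause that excludes two states also excludes their intersection. A lemma holds in $\emptyset$, so it cannot exclude two disjoint states. Hence a lemma excludes at most one $w_t$. If it does exclude one, the only state of $\mathcal B_\infty$ that it can exclude is $b$.

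We claim that all the lemmas of an execution together exclude at most one $w_t$. We use induction on the steps. The claim holds at the start, since $\neg\mathit{Bad}$ excludes only $\{e\}$.

Consider a Block or Push step at a level $i\ge2$, with clause $c$. By the induction hypothesis, at least two of the $w_t$ satisfy $\mathcal F_{i-1}$. So at least one satisfies $\mathcal F_{i-1}\land c$. All three are its successors, and by inductive support all three satisfy $c$.

Consider next a Block step at level 1 whose clause excludes some $w_t$. The backward reachable state that this step removes from $\mathcal F_1$ must be $b$. This can happen only once, which proves the claim.

An inductive invariant $J$ made of clauses of $\mathcal F_1$ therefore contains some $w_t$, and with it all of $\mathit{Even}$. It excludes all of $\mathit{Odd}$. Suppose that one clause of $J$ excluded two different states of $\mathit{Odd}$. It would not mention a variable of $Z$ on which they differ. Flipping that variable in either state would give an excluded state of $\mathit{Even}$, a contradiction. So $J$ has at least $|\mathit{Odd}|=2^{n-6}$ clauses other than $\neg\mathit{Bad}$. ∎

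The two obstacles are independent. The system above has a minimal derivation of size five, consisting of the unit clauses of its invariant. Conversely, the next section shows that the system of §4 has short executions once minimization is relaxed.

## 6 Polynomial Bounds via Inheritance

In §4, four counterexamples give rise to superpolynomially many lemmas. We now show that inheritance rules this out on every system.

**Theorem 6.1.** *Consider any run of Algorithm 1 with inheritance, and let $C\subseteq\mathcal B_\infty$ be the set of states on which it calls* block. *The run returns a correct answer after at most $n|C|+2$ frames and $O(n^2|C|^2)$ SAT calls.*

*Proof.* Every clause of $\mathcal F_i$ is supported by $\mathcal F_{i-1}$. This holds when the clause is added, because lower frames imply higher ones, and it persists as frames get stronger. At line 2, all of $\mathcal F_1,\ldots,\mathcal F_N$ exclude $\mathit{Bad}$. So a returned frame is an inductive invariant. If line 6 halts the run, the call stack is a path from an initial state to a bad state.

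Let $M$ be the number of distinct lemmas. The lemmas learned from a fixed $\sigma$ form an increasing chain of nonempty subclauses of $\neg\sigma$. Hence $M\le n|C|$.

As sets of clauses, $\mathcal F_1\supseteq\cdots\supseteq\mathcal F_N$. The loop in line 2 continues only if all these inclusions are strict, which requires $N-1\le M$. So at most $M+2$ frames are opened.

A call block$(\sigma,i)$ is made only when $\sigma\models\mathcal F_i$, and this is false forever after the call returns. Nested calls have different levels. So each pair $(\sigma,i)$ is used at most once, and there are at most $|C|(M+3)$ calls.

Charge each satisfiable query in lines 4 and 7 to the call that it triggers. Each call then accounts for $O(n)$ SAT calls, and each frame for one more. The bound follows. ∎

The frames $\mathcal F_1,\mathcal F_2,\ldots$ of this run lie in $\mathrm{MSpan}(C)$. Its cost is thus polynomial in the size of the monotone basis that it discovers. On the system of Corollary 4.7, it makes $O(n^2)$ SAT calls. If generalization is omitted altogether, the same count applies with $M\le|C|\le4$ and $O(1)$ SAT calls per call to block, for a total of $O(1)$.

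Inheritance also restores the strength of minimal lemmas as a proof system. Define a *derivation with inheritance* as in Definition 4.1, with depth 1 and one change. Each clause $c$ may name a conjunct $c_0\subseteq c$ of its context as its *parent*, and the literals of $c_0$ are then exempt from the minimality requirement.

**Theorem 6.2.** *If a system has an inductive invariant $I=c_1\land\cdots\land c_s$ in CNF, then it has a derivation with inheritance of size at most $sn$ that proves safety. Every clause of this derivation is a subclause of some $c_j$.*

*Proof.* We construct clauses $c_j^t\subseteq c_j$ in rounds $t=1,2,\ldots$, and write $G_0=\mathit{Init}$ and $G_t=\bigwedge_j c_j^t$. Each $G_t$ implies $I$, and so supports every $c_j$.

In round 1, obtain $c_j^1$ from $c_j$ by one pass of literal dropping against $G_0$, testing support. In round $t+1$, do the same against $G_t$, but with parent $c_j^t$, whose literals are kept. These are valid steps of a derivation with inheritance.

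For each $j$, the chain $c_j^1\subseteq c_j^2\subseteq\cdots\subseteq c_j$ consists of nonempty clauses, so it has at most $n$ distinct members. The derivation therefore has size at most $sn$, and $G_{t+1}=G_t$ for some $t\ge1$. This $G_t$ supports each of its own conjuncts and implies $I$. It is an inductive invariant. ∎

Theorem 6.2 asserts that a short derivation exists, and gives no method for finding it. In Theorem 6.1, the set $C$ can be exponentially large. On the system of §5 it must be.

## 7 Related Work

**PDR and the monotone theory.** Feldman et al. [2022] introduced $\Lambda$-PDR, and Feldman and Shoham [2022] bounded the number of SAT calls needed to implement it. The former paper gives systems on which PDR has smaller or fewer frames than $\Lambda$-PDR. Corollary 4.7 and Theorem 5.1 are separations in the other direction. That paper also argues that PDR converges quickly on a counter with a single backward reachable state, because successive lemmas are nested. The example in §2.2 shows that a single backward reachable state does not by itself ensure such nesting.

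**Lower bounds for invariant inference.** Seufert and Scholl [2017] analyze all executions of PDR on synchronized counters, whose only CNF invariant is exponentially large. Similar examples motivate lemmas over internal signals [Dureja et al. 2021] and extension variables [Luka and Vizel 2025]. Our systems have CNF invariants with a constant number of clauses.

Feldman et al. [2020] prove an exponential lower bound for finding short CNF invariants with Hoare queries. Their model includes algorithms that ours does not. Their bound concerns the information available to an algorithm, and does not exclude short executions with fortunate choices. Ours holds even when the invariant is known in advance.

**Convergence of IC3.** Goldberg [2018] observes that IC3 is not guaranteed to converge within the reachability diameter, and modifies it to obtain that guarantee. Corollary 4.7 shows that the gap can be superpolynomial for every minimizing execution. Vediramana Krishnan et al. [2020] give examples in linear arithmetic on which local generalization makes Spacer diverge, and add rules that take earlier lemmas into account.

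**Reusing lemmas.** The idea behind inheritance is not new. Xia et al. [2023] steer generalization toward keeping the literals of a lemma from the previous frame. Su et al. [2024] predict a lemma by extending a parent that failed to propagate. Both present the idea as a heuristic and evaluate it experimentally. Our contribution is the worst-case analysis of a strict form of it.

**Cycles of coprime lengths.** Obtaining a long period from short cycles is a classical device, used for example by Chrobak [1986] for unary automata. The counting arguments in Lemma 4.6 and at the end of §5 are standard ways to bound CNF size. The new step is Lemma 4.5, which shows that no choice of context lets minimization escape from the long period.

## 8 Conclusion

A short CNF invariant does not guarantee a short execution of PDR, even when $\Lambda$-PDR converges at once. Minimization can replace a three-clause proof by a superpolynomially long cycle of stronger lemmas, and no choice of counterexamples or literal orders avoids this. Separately, learning only from unblocked, backward reachable states can put a five-literal proof out of reach. Efficiency results for PDR must therefore exclude these phenomena or change the algorithm, as inheritance does for the first.

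We leave open whether the bound $2^{\Omega(\sqrt{n\log n})}$ for minimal derivations can be raised to $2^{\Omega(n)}$, and whether a similar bound holds when lemmas may use auxiliary variables.
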